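# The Order of Near-Optimal Linear Controllers in Discrete Time $L_1$-Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Tal, Boyd and Nemirovski treat infinite-horizon $L_1$-synthesis by convex programming over purified-output-based control laws of a fixed order. We determine how large the order of a linear controller has to be. Consider stabilizable and detectable discrete time plants with at most $n$ states, inputs and outputs. For small $\epsilon$, the order needed in the worst case to come within a factor $1+\epsilon$ of the best peak-to-peak gain of a linear controller is $(1/\epsilon)^{\Theta(n)}$. For every $N\ge n^{O(1)}$, the worst-case loss from allowing only $N$ controller states is a factor $\Theta\big(1+\sqrt{s\ln(2+s)}\big)$, where $s=n/\ln N$. The upper bounds cover general multi-block output feedback problems and do not depend on the coefficients of the plant. The lower bounds hold for stable plants with scalar signals, even against time-varying linear controllers.

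## 1 Introduction

Consider a linear time invariant plant

$$
\begin{array}{rcl}
x_{t+1}&=&Ax_t+Bu_t+Rd_t,\qquad x_0=0,\\
y_t&=&Cx_t+Dd_t,\\
e_t&=&Ex_t+Fu_t+Gd_t,
\end{array}\tag{1.1}
$$

with controls $u_t$, disturbances $d_t$, measured outputs $y_t$ and regulated outputs $e_t$. A *controller of order $N$* is a linear system

$$
\xi_{t+1}=A^c\xi_t+B^cy_t,\qquad u_t=C^c\xi_t+D^cy_t,\qquad \xi_0=0\in\mathbf R^N. \tag{1.2}
$$

When it stabilizes (1.1), the closed loop has a summable impulse response $\Phi$ from $d$ to $e$, and its peak-to-peak gain is

$$
\mathrm{Gain}(\Phi)=\max_i\sum_j\sum_{t\ge0}|\Phi_{ij}(t)|.
$$

Minimizing this gain is the $L_1$-synthesis problem [6].

For stable $A$, Ben-Tal, Boyd and Nemirovski [1] use the laws $u_t=\sum_{s<k}H_sv_{t-s}$. Here the *purified output* $v_t$ is the output which would be measured under zero control. The closed loop is affine in $H_0,\dots,H_{k-1}$, so bounds on its gains are convex constraints. They then ask how powerful these laws are, and show that any stabilizing static feedback can be approximated as $k\to\infty$. They give no bound on $k$. This leaves a question that concerns every method of $L_1$-synthesis: *how many states does a nearly optimal linear controller need?*

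For $H_2$- and $H_\infty$-synthesis, the number $n$ of plant states suffices [14]. For $L_1$-synthesis, exactly optimal controllers can have arbitrarily high order. This happens for first order plants (Meyer and Boyd [9]) and under state feedback (Diaz-Bobillo and Dahleh [7]). A priori truncation lengths for approximate solutions [13] depend on the data of the problem. The best data-free guarantee we know of follows from the inequality of Boyd and Doyle [5]: with scalar $d$ and $e$, an $H_\infty$ controller of order $n$ loses a factor $O(n)$. We are not aware of an earlier data-free bound on the order needed for a factor $1+\epsilon$ in multi-block problems, or of a superpolynomial lower bound in $n$.

We find the tradeoff between order and gain, up to absolute constants, from polynomial orders upward. A finite data-free order always suffices, and it is exponential in $n$. Section 2 states the results, Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds.

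## 2 Order versus gain

Throughout we make the following assumption.

> **Assumption A** *The pair $(A,B)$ is stabilizable and the pair $(C,A)$ is detectable.*

Let $\mathrm{Opt}_N$ be the infimum of the gain over stabilizing controllers of order at most $N$, and let $\mathrm{Opt}_*=\inf_N\mathrm{Opt}_N$. Put

$$
\mathrm{Loss}(n,N)=\sup\ \mathrm{Opt}_N/\mathrm{Opt}_*,
$$

where the supremum is over plants with $\mathrm{Opt}_*>0$ in which each of $x,u,d,y,e$ has dimension at most $n$. We write $O(1)$ and $c$ for positive absolute constants (large and small, respectively), which may change from place to place.

**Theorem 1** *Let $n\ge2$.*

(i) *For $0<\epsilon\le c$, the least $N$ with $\mathrm{Loss}(n,N)\le1+\epsilon$ satisfies*

$$
(1/\epsilon)^{cn}\le N\le(1/\epsilon)^{O(1)n}.
$$

(ii) *For $N\ge n^{O(1)}$ and $s=n/\ln N$,*

$$
c\left(1+\sqrt{s\ln(2+s)}\right)\le \mathrm{Loss}(n,N)\le O(1)\left(1+\sqrt{s\ln(2+s)}\right).
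$$

*The lower bounds hold already for stable plants with scalar $u,d,y,e$. They remain true when the matrices in (1.2) may depend on $t$, provided that bounded disturbances produce bounded controls.*

In particular, controllers of a sufficiently large fixed polynomial order lose a factor $\Theta(\sqrt n)$ in the worst case, and any fixed factor larger than 1 requires order $2^{\Theta(n)}$.

The upper bounds come from a statement which controls all channels at once. For a sequence $f$ of numbers, vectors or matrices, $\|f\|$ denotes the sum of the moduli of all its entries over all times.

**Theorem 2** *Let plant (1.1) have at most $n\ge1$ states, and let $u,d,y,e$ have dimensions at most $\nu$. Let $k\ge1$ be an integer, let $0<\epsilon\le1/2$, and put*

$$
M=\binom{4n+k}{k},\qquad \kappa=M^{1/(2k)}.
$$

*Let $\Phi$ be the closed loop response of any stabilizing controller, and let $\gamma>\mathrm{Gain}(\Phi)$. Then there is a stabilizing controller of order at most $(\nu M/\epsilon)^{O(1)}$ whose response satisfies*

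$$
\|\widetilde\Phi_{ij}\|\le\kappa\|\Phi_{ij}\|+\epsilon\gamma\qquad\text{for all } i,j. \tag{2.3}
$$

*In particular, $\mathrm{Opt}_N\le(\kappa+\epsilon)\mathrm{Opt}_*$ for $N\ge(\nu M/\epsilon)^{O(1)}$.*

The last claim follows from (2.3) with $\epsilon/\nu$ in place of $\epsilon$.

**Proof of the upper bounds in Theorem 1.** (i) Take $k=4nK$ with $K=\lceil\epsilon^{-2}\rceil$. Then $M\le(\mathrm e(1+K))^{4n}\le\epsilon^{-O(1)n}$. Also $\kappa\le(\mathrm e(1+K))^{1/(2K)}\le1+\epsilon/2$ for small $\epsilon$. Apply Theorem 2 with $\nu=n$ and accuracy $\epsilon/2$.

(ii) For $1\le k\le n$ we have $4n<M\le(5\mathrm en/k)^k$. So Theorem 2 with $\epsilon=1/2$ gives loss at most $\sqrt{5\mathrm en/k}+1/2$ whenever $O(1)k\ln(5\mathrm en/k)\le\ln N$. This condition holds for $k=1$. Take the largest $k\le n$ for which it holds. If $k=n$, the loss is $O(1)$. Otherwise $x=n/(k+1)\ge1$ satisfies $x<O(1)s\ln(5\mathrm ex)$, and hence $n/k\le2x\le O(1)s\ln(2+s)$. □

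### 2.1 Comparison with laws of finite memory

For stable $A$, the controller of Theorem 2 is a purified-output-based law $u=Q*v$ in which $Q$ is a stable *recursive* filter. Recursion cannot be avoided. Take $y_t=d_t$ and

$$
e_t=[\,d_t+u_t-au_{t-1};\ \theta d_t\,],\qquad 0<a,\theta<1.
$$

The first order law $u_t=au_{t-1}-d_t$ attains $\mathrm{Opt}_*=\theta$. Under a time invariant law with memory $k$, the first transfer function is a polynomial of degree at most $k$ in the delay, equal to 1 at $1/a$. Its gain is at least $a^k$, which tends to 1 as $a\to1$.

Taking $e$ to be a weighted copy of $[x;u]$, Theorem 2 handles the disturbance-to-state and disturbance-to-control gains of [1] simultaneously. It does not address the $H_\infty$ and initial state specifications considered there. It is also an existence result: we make no claim about the time needed to compute the controller.

## 3 Shift-invariant spaces

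A space $\mathcal E$ of real sequences on $\{0,1,\dots\}$ is *shift-invariant* if $g\in\mathcal E$ implies $g(\cdot+1)\in\mathcal E$. A sequence has *order at most $r$* if it lies in such a space of dimension at most $r$. A summable sequence of order at most $r$ is the impulse response of a stable system with at most $r$ states.

One-sided sequences are extended by zero to $t<0$. We write $*$ for convolution, $\delta_0$ for the unit impulse, and

$$
(K\star f)(t)=\sum_sK(s)f(t+s),\qquad \|f\|_{\mathcal A}=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_tf(t)\mathrm e^{-\imath\omega t}\Big|\,d\omega .
$$

Note that $\|K\star f\|_{\mathcal A}\le\|K\|_{\mathcal A}\|f\|$.

A matrix $X$ of rank at most $r$ satisfies the following inequalities, those involving the trace being for square $X$:

$$
|\mathrm{Tr}\,X|\le r\|X\|_{\infty\to\infty},\qquad |\mathrm{Tr}\,X|\le\|X\|_{\rm nuc}\le\sqrt r\,\|X\|_{\rm Fro}\le r\|X\|_{2\to2}. \tag{3.4}
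$$

We use one partition of unity throughout. Let $\chi$ vanish outside $(1/2,2)$, equal 1 at 1, and be linear on $[1/2,1]$ and on $[1,2]$. Let $\chi_0$ be the indicator of $\{0,1\}$. For $j\ge1$ put

$$
\chi_j(t)=\chi(2^{-j}t),\qquad I_j=(2^{j-2},2^{j+2}).
$$

Then $\sum_j\chi_j(t)=1$ for integers $t\ge0$. For $j\ge1$, the function $\chi_j$ has Lipschitz constant $2^{1-j}$ and $\|\chi_j\|\le2^j$. Every integer lies in the supports of at most two $\chi_j$, and in at most four $I_j$.

The first lemma says that a sequence of low order lives on few time scales. We call $[2^j,2^{j+1})$, $j\ge0$, the $j$-th *octave*.

**Lemma 1** *Let $f$ have order at most $r$, let $\|f\|\le1$, and let $0<\eta\le1/2$. Then the sum of $|f(t)|$ over all but $O(1)r\ln(r/\eta)$ suitably chosen octaves is at most $\eta$.*

**Proof.** The matrix $[f(t+\alpha-\beta)]_{0\le\alpha,\beta\le t}$ has rank at most $r$, trace $(t+1)f(t)$, and absolute row sums at most 1. By (3.4), $|f(t)|\le r/(t+1)$.

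Let $a_j$ be the sum of $|f|$ over the $j$-th octave. The Hankel matrix $[f(\alpha+\beta)]$ has rank at most $r$. For $j,j'\ge2$, let $X_{jj'}$ be its submatrix with $\alpha\in[2^{j-2},2^{j+1})$ and $\beta\in[2^{j'-2},2^{j'+1})$. The pointwise bound gives

$$
\|X_{jj'}\|_{2\to2}\le8r\,2^{-|j-j'|/2}.
$$

Every $t$ in the $j$-th octave occurs at least $2^{j-1}$ times as $\alpha+\beta$ in $X_{jj}$, and this matrix has at most $4^{j+1}$ entries. Hence $\|X_{jj}\|_{\rm Fro}\ge a_j/4$ and $\|X_{jj}\|_{2\to2}\ge a_j/(4\sqrt r)$.

Fix $a\in(0,1]$ and the least integer $\lambda$ with $2^{\lambda/2}>32r^{5/2}/a$. Suppose there are $r+1$ indices $j\ge2$, pairwise at least $\lambda$ apart, with $a_j\ge a$. Let $p_j,q_j$ be leading unit singular vectors of $X_{jj}$. The matrix $[p_j^TX_{jj'}q_{j'}]$ has size $r+1$, has rank at most $r$, and is strictly diagonally dominant. This is impossible. Therefore

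$$
\#\{j:a_j\ge a\}\le2+r\lambda\le O(1)r\ln(2r/a).
$$

Summing over the levels $2^{-i-1}a\le a_j<2^{-i}a$, $i\ge0$, gives

$$
\sum_{j:\,a_j<a}a_j\le O(1)ar\ln(2r/a)\le O(1)r^{3/2}\sqrt a.
$$

Take $a=c\eta^2/r^3$. □

Next we need a filter which reproduces a shift-invariant space. Such filters, with small $\ell_2$ and Fourier norms, are known from adaptive denoising [8, 11]. Here we also need an $\ell_1$ norm which can be brought close to 1. We obtain it by passing to $k$-th powers, a device we borrow from Barvinok [3] and Alon [2]. Related approximation questions on compact abelian groups were studied by Bourgain [4].

**Lemma 2** *Let $\mathcal E$ be shift-invariant of dimension at most $r$, let $k,L\ge1$ be integers, and put $M=\binom{r+k-1}{k}$ and $\kappa=M^{1/(2k)}$. There is a real filter $K$, supported on $|s|<L$, such that*

$$
(K\star g)(t)=g(t)\quad(g\in\mathcal E,\ t\ge L),\qquad \|K\|\le\kappa,\qquad\|K\|_{\mathcal A}\le6kM^2/L .
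$$

**Proof.** By shift invariance, it suffices to obtain the identity at $t=L$. The filters with the required support and norm bounds form a convex, compact, symmetric set. By separation, it therefore suffices to find, for each single $g\in\mathcal E$ with $g(L)=1$, a filter in this set with $(K\star g)(L)=1$.

Let $t_0$ maximize $|g(t)|(L-|t-L|)$ over integers $0<t<2L$. Put

$$
a=|g(t_0)|,\qquad\lambda=L-|t_0-L|,\qquad\ell=\lceil\lambda/(2k)\rceil.
$$

Then $a\lambda\ge L$, so $a\ge1$. For $|s|<\ell$ we have $|s|<\lambda/(2k)$. Thus $0<t_0+s<2L$, and maximality gives

$$
|g(t_0+s)|^{2k-1}\le\left(1-\tfrac1{2k}\right)^{1-2k}a^{2k-1}\le \mathrm e\,a^{2k-1}. \tag{3.5}
$$

The matrix $X=[g(t_0+\alpha-\beta)]_{1\le\alpha,\beta\le\ell}$ has rank at most $r$. Its $k$-th entrywise power has rank at most $M$, and its $(2k-1)$-st entrywise power $Y$ has rank at most $M^2$. Applying (3.4) to the $k$-th power gives

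$$
\sigma:=\sum_{\alpha,\beta}X_{\alpha\beta}^{2k}\ge\ell^2a^{2k}/M.
$$

Define $K(t_0-L+s)=\sigma^{-1}(\ell-|s|)\,g(t_0+s)^{2k-1}$ for $|s|<\ell$, and $K=0$ elsewhere. Then $(K\star g)(L)=1$. By Hölder's inequality,

$$
\|K\|=\sigma^{-1}\sum_{\alpha,\beta}|X_{\alpha\beta}|^{2k-1}\le(\ell^2/\sigma)^{1/(2k)}\le\kappa/a\le\kappa .
$$

The Fourier transform of $K$ has modulus $\sigma^{-1}|\sum Y_{\alpha\beta}\mathrm e^{-\imath\omega(\alpha-\beta)}|$. The singular value decomposition and Parseval's identity give $\|K\|_{\mathcal A}\le\|Y\|_{\rm nuc}/\sigma$. Finally, by (3.4) and (3.5),

$$
\|K\|_{\mathcal A}\le\frac{M\cdot\ell\,\mathrm e\,a^{2k-1}}{\sigma}\le\frac{\mathrm eM^2}{\ell a}\le\frac{2\mathrm ekM^2}{L}.\qquad\square
$$

The third lemma combines Maurey's sampling argument [12] with Bernstein polynomials.

**Lemma 3** *Let $f$ be a real, finitely supported sequence, and let $j,\mu\ge1$ be integers. There is a summable sequence $\widetilde f$ of order at most $2\mu(\mu+1)$ with*

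$$
\|\widetilde f-\chi_jf\|\le O(1)\,\mu^{-1/2}\,2^j\|f\|_{\mathcal A}.
$$

**Proof.** By Fourier inversion, $f(t)=\|f\|_{\mathcal A}\mathbf E\cos(\omega t+\vartheta)$ for a suitable random pair $(\omega,\vartheta)$. Let $P(t)$ be the corresponding average over $\mu$ independent samples. Then $|P(t)|\le\|f\|_{\mathcal A}$ and $\mathbf E|P(t)-f(t)|\le\mu^{-1/2}\|f\|_{\mathcal A}$. So some realization satisfies $\|\chi_j(P-f)\|\le\mu^{-1/2}2^j\|f\|_{\mathcal A}$.

The function $\chi(-\ln x)/x$, extended by 0 at $x=0$, is Lipschitz on $[0,1]$. Its Bernstein polynomial $b$ of degree $\mu$ approximates it uniformly within $O(1)\mu^{-1/2}$. With $x=\exp\{-2^{-j}\}$, the sequence $\psi(t)=x^tb(x^t)$, $t\ge0$, therefore satisfies $\|\psi-\chi_j\|\le O(1)\mu^{-1/2}2^j$.

Take $\widetilde f=\psi P$. It is a combination of at most $2\mu(\mu+1)$ decaying complex geometric progressions. □

## 4 Reducing the order

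The main step is to replace an arbitrary input of a low order system by an input of low order, with little increase in the norm of any output.

**Proposition 1** *Let $W$ be a sequence of $p\times m$ matrices with $\|W\|\le1$, whose entries lie in a common shift-invariant space $\mathcal E$ of dimension at most $r$, where $r\ge2$. Let $q$ be a one-sided sequence in $\mathbf R^m$ with $\|q\|\le1$. Let $k,M,\kappa$ be as in Lemma 2, and let $0<\delta\le1/2$. Then there is a summable one-sided $\widetilde q$, with coordinates of order at most $(pmM/\delta)^{O(1)}$, such that*

$$
\|(W*\widetilde q)_i\|\le\kappa\|(W*q)_i\|+\delta,\qquad i=1,\dots,p.
$$

*Every coordinate of $q$ which vanishes for $t\ge1$ is left unchanged.*

**Proof.** Put $\eta=\delta/(60\kappa)$, and note that $r,k,\kappa\le M$. Truncating $q$ changes each $\|(W*q)_i\|$ by at most $\eta$ if the truncation point is late enough. So assume that $q$ is finitely supported, and put $z=W*q$.

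**Step 1: Keeping few time scales.** Apply Lemma 1 to every entry of $W$ with accuracy $\eta/(pm)$. We obtain a set $\mathcal J$ of indices, to which we add 0, such that $|\mathcal J|\le(pmr/\eta)^{O(1)}$ and the mass of $W$ in the octaves with indices outside $\mathcal J$ is at most $\eta$.

Put $\lambda=\lceil\log_2(1/\eta)\rceil+2$. Call $j\ge0$ *free* if its distance from $\mathcal J$ is at least $\lambda$. Group the free indices by the consecutive elements $j'<j''$ of $\mathcal J\cup\{\infty\}$ between which they lie. For a group, put $T=2^{j'+1}$ and $T'=2^{j''}$. For each $j$ in the group, $2^{1-j}T\le\eta$ and $\chi_j$ is supported in $[0,T')$.

Split $W*(\chi_jq)=b_j^-+b_j^+$ into its parts on $t<T'$ and on $t\ge T'$. Then

$$
(b_j^--\chi_jz)(t)=\mathbf 1_{t<T'}\sum_{0\le u\le t}W(t-u)\,[\chi_j(u)-\chi_j(t)]\,q(u).
$$

If $t-u<T$, the bracket has modulus at most $\eta$. Otherwise $t-u\in[T,T')$ lies in an octave with index outside $\mathcal J$, and the bracket has modulus at most 1. For each pair $(u,t)$, at most four indices $j$ give a nonzero bracket. Hence

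$$
\sum_{j\ \rm free}\|b_j^--\chi_jz\|\le4\eta+4\eta=8\eta. \tag{4.6}
$$

If $T'<\infty$, the coordinates of $b_j^+(T'+\cdot)$ belong to $\mathcal E$; otherwise $b_j^+=0$. So within one group the vectors

$$
\big(\|\chi_jq\|,\ \|(b_j^-)_1\|,\dots,\|(b_j^-)_p\|,\ b_j^+\big)
$$

lie in a space of dimension at most $1+p+pr$, and only finitely many of them are nonzero. By Carathéodory's theorem for cones, their sum equals a combination of them with weights $w_j\ge0$, of which at most $1+p+pr$ are nonzero.

Choose such weights in every group, set $w_j=1$ for the indices that are not free, and put $q'=\sum_jw_j\chi_jq$. Then $\|q'\|=\|q\|$ and $q'(0)=q(0)$. The sums of the $b_j^+$ are preserved, so

$$
z':=W*q'=\Big(z-\sum_{j\ \rm free}b_j^-\Big)+\sum_{j\ \rm free}w_jb_j^- .
$$

The sums of the norms $\|(b_j^-)_i\|$ are preserved too. With (4.6), this gives

$$
\|z_i'\|\le\Big\|\Big(1-\sum_{j\ \rm free}\chi_j\Big)z_i\Big\|+\sum_{j\ \rm free}\|\chi_jz_i\|+16\eta=\|z_i\|+16\eta. \tag{4.7}
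$$

At most $|\mathcal J|(2\lambda+1+p+pr)$ weights are nonzero. Thus the support of $q'$ meets at most $J=(pmr/\eta)^{O(1)}$ of the intervals $I_j$.

**Step 2: Filtering on each scale.** For $j\ge0$ put $L_j=\lceil\eta2^j\rceil$. Let $K_j$ be the filter of Lemma 2 with $L=L_j$, taking $K_j=\delta_0$ when $L_j=1$ (in particular for $j=0$). Define

$$
q''=\sum_j\chi_j\,(K_j\star q'),\qquad v_j=K_j\star q'-q'.
$$

Since $W*v_j=K_j\star z'-z'$, we have

$$
W*q''=\sum_j\chi_j\,(K_j\star z')+\sum_{j:\,L_j\ge2}\big[W*(\chi_jv_j)-\chi_j\,(W*v_j)\big]. \tag{4.8}
$$

For $j\ge1$, the filter $K_j$ is supported on $|s|<\eta2^j$, and for such $s$ we have $\chi_j(u-s)\le\chi_j(u)+2\eta\mathbf 1_{I_j}(u)$. So the $i$-th coordinate of the first sum in (4.8) has norm at most

$$
\sum_u|z_i'(u)|\sum_{j,s}|K_j(s)|\chi_j(u-s)\le\kappa(1+8\eta)\|z_i'\|.
$$

For the second sum, expand

$$
\chi_j=\sum_\tau[\chi_j(\tau)-\chi_j(\tau-1)]\,h_\tau,\qquad v_j=\sum_uv^u\,q'(u),
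$$

where $h_\tau=\mathbf 1_{t\ge\tau}$ and $v^u(t)=K_j(u-t)-\delta_0(t-u)$. By causality of $W$,

$$
W*(h_\tau v^u)-h_\tau(W*v^u)=-h_\tau\cdot\big(W*((1-h_\tau)v^u)\big). \tag{4.9}
$$

The right hand side always has norm at most $2\kappa$. It vanishes in two cases:

- If $\tau\le u-L_j+1$, then $(1-h_\tau)v^u=0$.
- If $\tau\ge u+L_j$, then $(1-h_\tau)v^u=v^u$, and $(W*v^u)(t)=(K_j\star W-W)(t-u)=0$ for $t\ge\tau$ by Lemma 2.

So for each $u$, fewer than $2\eta2^j$ values of $\tau$ contribute. Their coefficients have modulus at most $2^{1-j}$, and vanish unless $u\in I_j$. The $j$-th bracket in (4.8) therefore has norm at most $8\kappa\eta\|\mathbf 1_{I_j}q'\|$. Summing over $j$ and using $\|z'\|\le1$, we get

$$
\|(W*q'')_i\|\le\kappa\|z_i'\|+40\kappa\eta. \tag{4.10}
$$

**Step 3: Rational approximation.** Fix $j\ge1$ and a coordinate $a$. On the support of $\chi_j$, the sequence $K_j\star q_a'$ coincides with $f=K_j\star(\mathbf 1_{I_j}q_a')$, and

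$$
2^j\|f\|_{\mathcal A}\le6kM^2\eta^{-1}\|\mathbf 1_{I_j}q_a'\|.
$$

Replace each nonzero $\chi_jf$ in $q''$ by its approximation from Lemma 3, and keep the term $\chi_0q'$. Call the result $\widetilde q$. Then

$$
\|\widetilde q-q''\|\le O(1)kM^2\eta^{-1}\mu^{-1/2}\le\eta
$$

for some $\mu\le(M/\eta)^{O(1)}$. Each coordinate of $\widetilde q$ has order at most $2+2J\mu(\mu+1)\le(pmM/\delta)^{O(1)}$.

The errors from truncation, (4.7), (4.10) and this last step total at most $58\kappa\eta\le\delta$. A coordinate supported at $t=0$ meets no $I_j$, so it is unchanged. □

**Proof of Theorem 2.** We use three standard facts.

(a) *Youla parameterization* [14]. The closed loop responses of stabilizing controllers are exactly $P_1+P_2QP_3$ with $Q$ stable and rational. Here $P_1,P_2,P_3$ are stable with at most $2n,n,n$ states. A parameter $Q$ with $N$ states gives a stabilizing controller with at most $N+n$ states. For stable $A$, one can take $Q$ to be the map from purified outputs to controls.

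(b) *Inner-outer factorization* [14]. A stable system with $n$ states and full column rank on the unit circle factors as $UU_o$, where $U^*U=I$ on the circle and $U,U_o,U_o^{-1}$ are stable with at most $n$ states.

(c) *The Boyd–Doyle inequality* [5]. The impulse response $f$ of a stable scalar system with $n'$ states satisfies $\|f\|\le(2n'+1)\|f\|_{H_\infty}$.

Let $\Phi=P_1+P_2QP_3$. For $\sigma>0$ consider

$$
\overline\Phi=\begin{bmatrix}P_1&0\\0&0\end{bmatrix}+\begin{bmatrix}P_2\\ \sigma I\end{bmatrix}Q\,\big[P_3,\ \sigma I\big].
$$

Its upper left block is $\Phi$, and $\|\overline\Phi\|\le\nu\gamma$ for small $\sigma$. Fix such a $\sigma$; none of the bounds below depends on it. Dividing $P_1$ and $Q$ by $\nu\gamma$, we may assume that $\|\overline\Phi\|\le1$. It then suffices to achieve the additive error $\epsilon/\nu$ in every entry.

By (b) and its transpose, $[P_2;\sigma I]=UU_o$ and $[P_3,\sigma I]=V_oV$, with $U^*U=I$ and $VV^*=I$ on the circle. Stacking columns, we get

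$$
z:=\mathrm{vec}\,\overline\Phi=h+W_0*q_1,\qquad W_0=V^T\otimes U,\qquad q_1=\mathrm{vec}(U_oQV_o),
$$

where $h=\mathrm{vec}\,\mathrm{Diag}\{P_1,0\}$. We have $W_0^*W_0=I$ on the circle. The entries of $W_0$ have at most $2n$ states, so (c) gives $\|W_0\|\le\beta_0:=4\nu^4(4n+1)$.

Define $(W_0^\dagger f)(t)=\sum_sW_0(s)^Tf(t+s)$ for $t\ge0$. This map has norm at most $\beta_0$ and is a left inverse of convolution with $W_0$. Put

$$
q_0=W_0^\dagger h,\qquad h_0=h-W_0*q_0,\qquad q_2=q_0+q_1.
$$

Then $z=h_0+W_0*q_2$ and $q_2=W_0^\dagger z$. Hence $\|q_2\|\le\beta_0$ and $\|h_0\|\le1+\beta_0^2$.

In the delay variable $\zeta$, the entries of $h$ are fractions with a common denominator $a_1$, and all degrees are at most $2n$. The sequences given by such fractions form a shift-invariant space, so it also contains the entries of $q_0$. The entries of $W_0$ have the same form with a common denominator $a_2$. Thus all entries of $[h_0,W_0]$ lie in the shift-invariant space

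$$
\{b(\zeta)/(a_1(\zeta)a_2(\zeta)):\ \deg b\le4n\},
$$

which has dimension $r=4n+1$.

Put $\beta=1+\beta_0+\beta_0^2$, and apply Proposition 1 to

$$
W=[h_0,W_0]/\beta,\qquad q=[\delta_0;q_2]/\beta,\qquad\delta=\epsilon/(\nu\beta^2).
$$

The first coordinate of $q$ is unchanged, so $\widetilde q=[\delta_0;\widetilde q_2]/\beta$. Consequently

$$
\widetilde z=h_0+W_0*\widetilde q_2=h+W_0*(\widetilde q_2-q_0)
$$

satisfies $\|\widetilde z_i\|\le\kappa\|z_i\|+\epsilon/\nu$ for all $i$.

Define $\widetilde Q$ by $\mathrm{vec}(U_o\widetilde QV_o)=\widetilde q_2-q_0$. It is stable, has at most $(\nu M/\epsilon)^{O(1)}$ states, and produces the response $\widetilde z$. Undoing the scaling and using (a), we obtain the required controller. □

## 5 Plants which require high order

Both examples come from one family. Let $m=\lfloor n/2\rfloor$. Given angles $\theta_1,\dots,\theta_m$, an integer $T\ge1$ and $\rho\in(0,1)$, put

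$$
U(\zeta)=\prod_{a=1}^m(\zeta-\rho\mathrm e^{\imath\theta_a})(\zeta-\rho\mathrm e^{-\imath\theta_a}),\qquad H(\zeta)=\zeta^T\bmod U(\zeta).
$$

With $\zeta$ acting as the unit delay, the plant is

$$
e=H(\zeta)d+U(\zeta)u,\qquad y=d. \tag{5.11}
$$

It has a realization with $2m\le n$ states and nilpotent $A$. The controller $(\zeta^T-H)/U$ gives $e_t=d_{t-T}$, so $\mathrm{Opt}_*\le1$. Every stabilizing time invariant controller gives a response equal to $\zeta^T$ at the zeros of $U$, so $\mathrm{Opt}_*\ge\rho^T>0$. In both examples, $1-\rho$ is exponentially small in $n$.

Now close (5.11) by a possibly time-varying controller of order $N$ for which bounded disturbances produce bounded controls. Let $\Phi(t,s)$ be the response of $e_t$ to a unit impulse at time $s$. Assume that the gain $\gamma=\sup_t\sum_s|\Phi(t,s)|$ is finite. For a large horizon $T_+$, define the lower triangular matrix

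$$
\Psi(t,s)=\rho^{t-s}\Phi(t,s),\qquad0\le s,t<T_+.
$$

It has three properties.

**A.** Its absolute row sums are at most $\gamma$.

**B.** For each $t_0$, its submatrix with $s<t_0\le t$ has rank at most $N'=N+2m$. Indeed, this part of the response factors through the closed loop state at time $t_0$.

**C.** For every set $\mathcal S$ of columns and every $a$, as $T_+\to\infty$,

$$
\sum_{s\in\mathcal S}\sum_t\Psi(t,s)\,\mathrm e^{\imath\theta_a(t-s)}=|\mathcal S|\,\rho^T\mathrm e^{\imath\theta_aT}+o(T_+),
$$

uniformly in $\mathcal S$. To see this, take an impulse at time $s$. The control is bounded, so its generating function converges at $\zeta=\rho\mathrm e^{\imath\theta_a}$, where $U$ vanishes. Hence $\sum_{t\ge s}\Phi(t,s)\zeta^{t-s}=\zeta^T$. The terms with $t\ge T_+$, summed over all $s<T_+$, contribute at most $\gamma/(1-\rho)^2$.

### 5.1 Example 1: High accuracy

We prove the lower bound in Theorem 1(i). Put

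$$
\eta=16\epsilon,\qquad L=\big\lfloor\tfrac14(3\eta)^{-m/2}\big\rfloor,\qquad g(\tau)=\frac1m\sum_a\cos(\theta_a\tau).
$$

Choose the angles independently and uniformly. We have $1-\cos\varphi\ge2\varphi^2/\pi^2$ on $[-\pi,\pi]$, so for integers $\tau\ne0$ and $\lambda>0$,

$$
\mathbf E\,\mathrm e^{-\lambda(1-\cos\theta_a\tau)}\le\sqrt{\pi/(8\lambda)}.
$$

Chernoff's bound with $\lambda=1/(2\eta)$, together with symmetry, gives $\mathrm{Prob}\{|g(\tau)|>1-\eta\}\le2(3\eta)^{m/2}$. We can therefore fix angles for which $|g(\tau)|\le1-\eta$ whenever $1\le|\tau|\le L$.

Take $T=L$, choose $\rho$ with $\rho^T=1-\eta/16$, and let

$$
\mathcal T=\{\tau\ge0:\ |g(\tau-T)|>1-\eta/4\}.
$$

The unit vectors $w_\tau=m^{-1/2}(\mathrm e^{\imath\theta_a\tau})_a$ have real inner products $g(\tau-\tau')$. If $\tau\in\mathcal T$, one of $\pm w_\tau$ is at distance less than $\sqrt{\eta/2}$ from $w_T$. So any $\tau,\tau'\in\mathcal T$ satisfy $|g(\tau-\tau')|>1-\eta$. Thus distinct elements of $\mathcal T$ differ by more than $L$. Since $L\in\mathcal T$, all its elements are at least $L$.

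Consider at most $L$ consecutive rows of $\Psi$, starting at $t_0$, and let $X$ be their part in the columns $s<t_0$. It contains all entries of these rows with $t-s\in\mathcal T$. Let $Y$ be the matrix of the same size with entries

$$
Y(t,s)=\mathbf 1_{t-s\in\mathcal T}\ \mathrm{sign}\,\Psi(t,s).
$$

Each column of $Y$ has at most one nonzero entry, so $\|XY^T\|_{\infty\to\infty}\le\gamma$ by **A**. By **B** and (3.4), the entries of these rows with $t-s\in\mathcal T$ have total modulus $\mathrm{Tr}(XY^T)\le N'\gamma$.

Using **C** with all columns, we obtain

$$
T_+\rho^T+o(T_+)=\sum_{s,t}\Psi(t,s)\,g(t-s-T)\le\Big(1-\frac\eta4\Big)\gamma T_++\frac\eta4N'\gamma\Big\lceil\frac{T_+}L\Big\rceil .
$$

If $N'\le L/2$, letting $T_+\to\infty$ gives

$$
\gamma\ge\frac{1-\eta/16}{1-\eta/8}>1+\epsilon .
$$

For $\epsilon\le c$ we have $L/2-2m\ge\epsilon^{-m/4}\ge\epsilon^{-n/12}$. Hence every order $N\le\epsilon^{-n/12}$ loses more than a factor $1+\epsilon$. □

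### 5.2 Example 2: Large loss

Now take

$$
\theta_a=2\pi4^{-a},\qquad T=(4^m-1)/3,\qquad\rho=1-4^{-m}.
$$

Then $\rho^T\ge2/3$, and the fractional part of $T/4^a$ lies in $[1/4,1/3)$ for all $a\le m$. So the function $S(\tau)=\sum_a\sin(\theta_a\tau)$ satisfies $S(T)\ge m\sqrt3/2$.

**Proposition 2** *For this plant, if $1\le k\le m$ and $mN'\le(4m/k)^{k/2}$, then $\gamma\ge c\sqrt{m/k}$.*

**Proof.** We split $S$ into a bounded part and a part with small Fourier coefficients. A closed loop of low order cannot correlate with the second part.

**Step 1: A bounded multilinear function.** Put $\Lambda=3\sqrt{2km}$. Let $P$ be a polynomial of degree at most $k$ on $\{-1,1\}^m$, with the uniform measure. Bonami's inequality $\|P\|_4\le3^{k/2}\|P\|_2$ [10] and interpolation give $\|P\|_2\le3^k\|P\|_1$. Interpolating again gives $\|P\|_{2k/(2k-1)}\le3\|P\|_1$. Khinchin's inequality gives $\|\sum_ax_a\|_{2k}\le\sqrt{2km}$. By Hölder's inequality,

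$$
\Big|\mathbf E\Big[P(x)\sum_ax_a\Big]\Big|\le\Lambda\|P\|_1.
$$

By the Hahn–Banach theorem, there is a function

$$
\Gamma(x)=\sum_ax_a+\sum_{|I|>k}\Gamma_I\prod_{a\in I}x_a
$$

bounded by $\Lambda$ on $\{-1,1\}^m$. By multilinearity, it is bounded by $\Lambda$ on $[-1,1]^m$.

Averaging over permutations, we may assume that $\Gamma_I$ depends only on $|I|$. Parseval's identity then gives $|\Gamma_I|\le\Lambda\binom m{|I|}^{-1/2}$. The function $(x/(4m))^{x/2}$ decreases on $[1,m]$, so

$$
2^{-|I|}|\Gamma_I|\le\Lambda\beta,\qquad\text{where }\beta=(k/(4m))^{k/2}. \tag{5.12}
$$

**Step 2: Splitting $S$.** For $j\ge2$ put $\ell=\ell_j=2^{j-2}$. Let $x_a(\tau)=\sin(\theta_a\tau)$ if $4^a\le\ell$, and $x_a(\tau)=0$ otherwise. Define

$$
g_j(\tau)=\Gamma(x(\tau))-\sum_ax_a(\tau).
$$

On the support of $\chi_j$ we have $\tau<8\ell$, so the omitted sines total at most $\sum_{4^a>\ell}16\pi\ell\,4^{-a}\le68$ in modulus. On the supports of $\chi_0$ and $\chi_1$ we have $|S|\le2\pi$. Hence, for $\tau\ge0$,

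$$
S=S_0-\sum_{j\ge2}\chi_jg_j,\qquad|S_0|\le\Lambda+68. \tag{5.13}
$$

The frequencies of $g_j$ are the sums $\sum_{a\in I}\pm\theta_a$, where $4^a\le\ell$ for $a\in I$. They are multiples of $2\pi/\ell$ and are distinct modulo $2\pi$. By (5.12), their coefficients have modulus at most $\Lambda\beta$.

The function $\chi_j$ is a combination of shifts of the triangle $(1-|\tau|/\ell)_+$, with nonnegative coefficients of sum 3. The Fourier transform of this triangle is the nonnegative Fejér kernel, whose $\ell$ translates by multiples of $2\pi/\ell$ sum to $\ell$. So the Fourier transform of $\chi_jg_j$ is bounded by $3\ell\Lambda\beta$. Consequently, every submatrix of the Toeplitz matrix $[(\chi_jg_j)(t-s)]$ has spectral norm at most $3\ell\Lambda\beta$.

**Step 3: Using the rank.** Let $\mathcal S$ be the set of columns $s<T_+$ with $\sum_{t<T_+}|\Phi(t,s)|\le2\gamma$. By Markov's inequality, $|\mathcal S|\ge T_+/2$.

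Fix $j\ge2$, and divide the columns into $\lceil T_+/\ell\rceil$ intervals $[s_0,s_0+\ell)$. For one such interval, let $X$ be the submatrix of $\Psi$ with columns in $\mathcal S\cap[s_0,s_0+\ell)$ and rows $t\ge s_0+2\ell$. It contains all entries of these columns with $\chi_j(t-s)\ne0$.

The absolute row and column sums of $X$ are at most $\rho^\ell\gamma$ and $2\rho^\ell\gamma$. By Schur's test, **B** and (3.4), $\|X\|_{\rm nuc}\le\sqrt2N'\rho^\ell\gamma$. Duality of the nuclear and spectral norms, summed over the intervals, gives

$$
\Big|\sum_{s\in\mathcal S}\sum_t\Psi(t,s)\,(\chi_jg_j)(t-s)\Big|\le5(T_++\ell_j)\,\rho^{\ell_j}N'\Lambda\beta\gamma .
$$

We have $\sum_j\rho^{\ell_j}\le3m$ and $\sum_j\ell_j\rho^{\ell_j}<\infty$. Sum the imaginary parts of **C** over $a$, use (5.13) and **A**, and let $T_+\to\infty$. This gives

$$
\frac12\cdot\frac23\cdot\frac{\sqrt3}2\,m\le\gamma\,\big(\Lambda+68+15\,mN'\beta\Lambda\big).
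$$

Since $mN'\beta\le1$, we conclude that $\gamma\ge cm/\Lambda$, as claimed. □

**Proof of the lower bound in Theorem 1(ii).** If $s=n/\ln N\le\mathrm e^{15}$, the bound is an absolute constant, and the plant $e=d$ suffices. Otherwise take $k=\lceil4\ln N/\ln s\rceil$. Since $s\le N$, we have $k\le5\ln N/\ln s$. Since $m\ge n/3$,

$$
m/k\ge s\ln s/15\ge s.
$$

Thus $k\le m$ and $(4m/k)^{k/2}\ge s^{k/2}\ge N^2\ge mN'$. Proposition 2 gives $\gamma\ge c\sqrt{s\ln s}$, while $\mathrm{Opt}_*\le1$. This completes the proof of Theorem 1. □
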